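# The Variance of Label Alignment Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label alignment regression adapts a linear predictor by combining the top $k$ principal components of labeled source data with the top $\tilde k$ principal components of unlabeled target data. Its theory takes $k=\tilde k$ and requires the overlap matrix of the two subspaces to be invertible. We ask what the method costs when there turns out to be no distribution shift. For $n$ Gaussian samples with a power-law spectrum and $\sqrt n\log n\le k=o(n)$, we determine its variance up to constant factors. With equal ranks the variance contains a term $\sigma^2k^8/n^5$, which exceeds the usual $\sigma^2k/n$ beyond $k=n^{4/7}$ and diverges beyond $k=n^{5/8}$. The cause is a property of principal component analysis outside the perturbative regime. The cosine of the largest angle between the sample and population top-$k$ subspaces has order $n/k^2$, and no $k$-dimensional subspace independent of the sample does better. Lowering the target rank by $p$ divides the extra variance by $(p+1)^3$, so a rank gap of $k^2/n$ restores the guarantee of principal component regression.

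## 1 Introduction

Unsupervised domain adaptation learns a predictor for a target domain from labeled source data and unlabeled target data. Imani et al. (2024) approach the problem through the label alignment property, the tendency of labels to lie near the span of the top singular vectors of the data matrix. Their method, label alignment regression (LAR), fits the labels along the top $k$ source components and penalizes weight outside the top $\tilde k$ target components. For $k=\tilde k$ they characterize when it recovers the direction of the optimal target predictor. This requires the overlap matrix $V_k^\top\tilde V_k$ to be invertible, which they prove holds almost surely for continuously distributed singular vectors.

Invertibility does not control the size of the inverse. The two subspaces come from different samples, so they differ even when the distributions agree, and LAR corrects for this difference as if it were a shift. A practitioner rarely knows in advance whether a shift is present. What does LAR cost when there is none?

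In this work we show that the cost can be unbounded, and we find its exact order. With noise level $\sigma$, dimension $d$, regularization weight $\lambda\ge1$ and no shift, the variance of LAR in our model has order
$$
\frac{\sigma^2}{n}\left(k+\frac d{\lambda^2}+\frac{(k^2/n)^4}{(k-\tilde k+1)^3}\right).
$$
The last term peaks at $k=\tilde k$. It cannot be removed by tuning $\lambda$ or by collecting more unlabeled data. It comes from the principal angles close to $90^\circ$, whose cosines we bound from both sides without logarithmic loss.

Section 2 sets up the problem and Section 3 describes a remedy. Section 4 states the results, starting from a two-dimensional example. Section 5 reviews related work and Section 6 discusses limitations.

## 2 Background: Label Alignment Regression

### 2.1 Linear Regression and Notations

The source data are $\Phi\in\mathbb R^{n\times d}$ and $y=\Phi w^*+\xi$. The noise $\xi$ is independent of all features, with mean zero and covariance $\sigma^2I$. Write
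$$
S=\Phi^\top\Phi/n=\sum_{i=1}^d l_iv_iv_i^\top,\qquad l_1\ge\dots\ge l_d .
$$
Let $S_k$ be the sum of the first $k$ terms, and let $V_k=[v_1,\dots,v_k]$. Tildes denote the same objects for the target sample, and $\tilde\Sigma$ is the second moment matrix of the target distribution. The *rank gap* is $p=k-\tilde k$.

**Source model.** The rows of $\Phi$ are independent $\mathcal N(0,\Sigma)$ vectors. The eigenvalues of $\Sigma$ are $s_a\propto a^{-\alpha}$ for a fixed $\alpha>1$. As $n\to\infty$,
$$
\sqrt n\log n\le k=o(n),\qquad 2k\le d\le n/2,\qquad 0\le p\le k/2 .
$$

**Target models.** For an *arbitrary target*, $\tilde S$ is any positive definite matrix independent of the source data. Under *no shift*, $\tilde\Sigma=\Sigma$ and $\tilde S$ is computed from $\tilde n\ge n$ fresh draws from $\mathcal N(0,\Sigma)$. We allow $\tilde n=\infty$, meaning $\tilde S=\Sigma$.

We write $X\lesssim_PY$ if for every $\delta>0$ there is a $C$, depending only on $\alpha$ and $\delta$, with $\limsup\mathbb P(X>CY)\le\delta$. We write $X\asymp_PY$ if this holds in both directions.

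### 2.2 The Estimator and Its Variance

The minimizer of the LAR objective is
$$
\hat w=M^{-1}\Phi^\top y/n,\qquad M=S_k+\lambda(\tilde S-\tilde S_{\tilde k}).
$$
Our normalization of the covariances rescales the $\lambda$ of Imani et al. by $\tilde n/n$. Conditionally on the features, the variance of the target predictions is
$$
\operatorname{Var}(\hat w):=\mathbb E_\xi\|\tilde\Sigma^{1/2}(\hat w-\mathbb E_\xi\hat w)\|^2=\frac{\sigma^2}n\operatorname{tr}(\tilde\Sigma M^{-1}SM^{-1}).\tag{1}
$$
This is a lower bound on the excess target risk. It does not depend on $w^*$, so it applies however well the signal is aligned.

The principal angles $\theta_1\ge\dots\ge\theta_{\tilde k}$ are defined by letting $\cos\theta_i$ be the singular values of $V_k^\top\tilde V_{\tilde k}$.

## 3 Label Alignment with a Rank Gap

Our results are expressed through
$$
W=k^2/n .
$$
Informally, sampling noise mixes the eigenvectors whose eigenvalues are within relative distance $k/n$ of $s_k$, and there are about $W$ of them. The cut at rank $k$ then selects a random half of a $W$-dimensional space. A fixed subspace of the same dimension nearly contains a vector orthogonal to this half, while a sufficiently smaller subspace does not. This picture is only a guide, since the sample eigenvectors are not uniformly distributed. It suggests lowering the target rank by about $W$.

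> **Algorithm 1: LAR with a rank gap**
>
> 1. Get $\Phi$, $y$, $\tilde\Phi$ and a rank $k$.
> 2. Set $\tilde k=k-\lceil k^2/n\rceil$ and choose $\lambda\ge\sqrt{d/k}$.
> 3. Return the solution of $\big(S_k+\lambda(\tilde S-\tilde S_{\tilde k})\big)w=\Phi^\top y/n$.

The algorithm discards a vanishing fraction, about $k/n$, of the target components.

## 4 Variance and Principal Angles

We first show in two dimensions how an angle enters the variance, and then state the general results. All proofs are in the appendices.

### 4.1 Rotated Example

Take $d=2$ and $k=\tilde k=1$, and let $\tilde S=\tilde\Sigma$ be $S$ rotated by an angle $\theta$. As $\lambda\to\infty$,
$$
\hat w\to\frac{\tilde v_1\tilde v_1^\top\Phi^\top y}{n\,l_1\cos^2\theta},\qquad
\operatorname{Var}(\hat w)\to\frac{\sigma^2}n\cdot\frac{\cos^2\theta+(l_2/l_1)\sin^2\theta}{\cos^4\theta}.
$$
When $l_2$ is close to $l_1$, the noise is amplified by about $\sec^4\theta$. Nearly equal eigenvalues are also the case in which sampling alone can produce a large $\theta$.

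### 4.2 Generalized Setting

The source model is assumed from here on. The first theorem concerns principal component analysis alone.

**Theorem 1.** *For an arbitrary target,*
$$
\sec\theta_1\gtrsim_P1+\frac W{p+1},\qquad
\sum_i\sec^2\theta_i\gtrsim_Pk+\frac{W^2}{p+1},\qquad
\sum_i\sec^4\theta_i\gtrsim_Pk+\frac{W^4}{(p+1)^3}.
$$
*Under no shift, all three relations hold with $\asymp_P$.*

In particular, under no shift,
$$
\sigma_{\min}(V_k^\top\tilde V_k)\asymp_P n/k^2 .
$$
This includes the case where $\tilde V_k$ consists of the true population components. The next theorem transfers these estimates to LAR.

**Theorem 2.** *(a) For an arbitrary target with $\tilde\Sigma\succeq\rho\Sigma$, simultaneously for all $\lambda>0$,*
$$
\operatorname{Var}(\hat w)\gtrsim_P\frac{\rho\sigma^2}n\left(k+\frac{W^4}{(p+1)^3}\right).
$$
*(b) Under no shift, simultaneously for all $\lambda\ge1$,*
$$
\operatorname{Var}(\hat w)\asymp_P\frac{\sigma^2}n\left(k+\frac d{\lambda^2}+\frac{W^4}{(p+1)^3}\right).
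$$

Substituting $W=k^2/n$ gives the thresholds.

**Corollary 3.** *Assume no shift, $\lambda\ge\sqrt{d/k}$, and fixed $\sigma>0$. Then $\operatorname{Var}(\hat w)\asymp_P\sigma^2k/n$ if and only if $p+1=\Omega(k^{7/3}/n^{4/3})$. For equal ranks,*
$$
\operatorname{Var}(\hat w)\asymp_P\sigma^2\left(\frac kn+\frac{k^8}{n^5}\right).
$$
*This has order $\sigma^2k/n$ if and only if $k=O(n^{4/7})$, and it diverges if and only if $k/n^{5/8}\to\infty$.*

Ordinary least squares has variance $O(\sigma^2d/n)=O(\sigma^2)$ in this model. With equal ranks, the regularizer can therefore be worse than no regularizer by an unbounded factor.

Imani et al. analyze the case in which $y$ has no component along the left singular vectors $k+1,\dots,d$ of $\Phi$. For $k=\tilde k$ the solution is then
$$
\hat w_0=\tilde V_k(V_k^\top\tilde V_k)^{-1}V_k^\top S^{-1}\Phi^\top y/n .
$$
One can enforce this case by projecting the labels first. Doing so moves the two thresholds to $n^{2/3}$ and $n^{3/4}$ but does not remove them.

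**Proposition 4.** *Under no shift, $\operatorname{Var}(\hat w_0)\asymp_P\sigma^2(k/n+k^4/n^3)$.*

Finally, we bound the full risk of Algorithm 1. Let
$$
\Delta=w^{*\top}(S-S_k)w^*+w^{*\top}(\tilde S-\tilde S_{\tilde k})w^*
$$
be the energy of the noiseless labels outside the top singular vectors in the two samples.

**Proposition 5.** *Under no shift, the output of Algorithm 1 satisfies*
$$
\mathbb E_\xi\|\Sigma^{1/2}(\hat w-w^*)\|^2\lesssim_P\Delta+\frac{\sigma^2k}n\lesssim_Ps_k\|w^*\|^2+\frac{\sigma^2k}n .
$$

The last expression is the bound that Hucker and Wahl (2022) prove for principal component regression.

## 5 Related Work

The estimator, its closed form under exact alignment, and the almost sure invertibility of the overlap matrix are due to Imani et al. (2024). An extension to deep networks (arXiv:2410.04722) also assumes that the two alignment ranks are approximately equal. We know of no earlier sharp estimate of the variance of LAR.

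Perturbation theory for principal subspaces mainly bounds sines of angles, following Davis and Kahan (1970). For polynomial spectra, the relative bounds of Jirak and Wahl (2018) reach indices of order $\sqrt n$ up to logarithms, and they show that this range is essentially optimal for such bounds. Chandak and Yun (2026) and Haas et al. (2026) give angle bounds for subspaces of unequal dimensions. Theorem 1 concerns larger ranks, where $\sin\theta_1\to1$ for equal dimensions. There, even a sine estimate that is sharp up to constants does not determine the order of $\cos\theta_1$.

The closest earlier idea is that of Allez and Bouchaud (2012). They study the singular values of eigenvector overlap matrices by second-order perturbation theory. They relate the square case to the orthogonality catastrophe of Anderson (1967) and observe that a rectangular overlap avoids it. Stabilizing an oblique projection with unequal dimensions is also the principle of generalized sampling (Adcock and Hansen, 2012). Our contribution is the exact order of the instability outside the perturbative regime, and of the rank gap needed to remove it.

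The largest angle has been studied for uniformly random subspaces (Absil, Edelman and Koev, 2006) and for randomized subspace approximation (Wang and Townsend, 2026). Those subspaces are column spans of Gaussian matrices, whereas ours is a spectral subspace of a sample covariance.

Several of our tools are standard. Appendix A uses the resolvent method for local laws (see Knowles and Yin, 2017). The Gaussian test vector in Lemma 8 follows Sankar, Spielman and Teng (2006), and (8) is the identity behind the negative second moment formula of Tao and Vu (2010). The operator in (9) is the one-particle generator of the eigenvector moment flow of Bourgade and Yau (2017), with inverse gaps in place of inverse squared gaps.

## 6 Discussion and Limitations

Beyond rank $\sqrt n$, the overlap matrix of LAR with equal ranks is invertible but nearly singular, even for identical domains. We determined the resulting variance and the rank gap that removes it.

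This regime matters for weakly aligned tasks. Of the ten tasks in Table 1 of Imani et al., only the sentiment task XED has an alignment rank above $\sqrt n$, with rank $231$ and $n=6525$. Their hyperparameter grids extend up to the rank of the data matrix. Our constants are not explicit and we report no experiments, so we make no numerical prediction for these datasets.

The proofs use the Gaussian density of the source features. The lower bounds allow shift, while the upper bounds assume no shift and $\tilde n\ge n$. We analyze the minimizer of the objective, and stopping gradient descent early may reduce the variance. Natural next steps are to treat non-Gaussian features and to find the rank gap needed under a given amount of shift.

---

## Appendices

1. Appendix A locates the sample eigenvalues and eigenspaces.
2. Appendix B isolates a window of order $W$ eigenvectors around the cut.
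3. Appendix C estimates the angles inside the window.
4. Appendix D proves the results of Section 4.

Rescale and rotate so that $\Sigma$ is diagonal with $s_a=(k/a)^\alpha$. Put $\gamma=k/n$. Then $\gamma\to0$ and
$$
W=k\gamma=n\gamma^2\ge\log^2n .
$$
Constants $c,C>0$ depend only on $\alpha$, and "w.h.p." means with probability tending to one. We write $P_E$ for the orthogonal projection onto $E$, and $\mathbf 1(A\le x)$ for a spectral projection. The eigenvalues of a quotient of positive definite quadratic forms are its generalized eigenvalues, in decreasing order. We compare them by the Courant–Fischer theorem.

We use four standard facts.

- **(F1)** The singular values of an $n'\times d$ standard Gaussian matrix, $n'\ge d$, lie within $\sqrt d+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For standard Gaussian $g$ and real symmetric $A$, we have $|g^\top Ag-\operatorname{tr}A|\le C(\sqrt t\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$ (the Hanson–Wright inequality).
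- **(F3)** If $\|\Gamma\|\le1$ and $\max(1,\operatorname{tr}\Gamma)\le r\le n'$, the sample covariance of $n'$ draws from $\mathcal N(0,\Gamma)$ is within $C\sqrt{r/n'}$ of $\Gamma$ in operator norm, with probability at least $1-e^{-r}$ (Koltchinskii and Lounici, 2017).
- **(F4)** For symmetric $A,A'$ and $a<a'$, we have $\|\mathbf 1(A\le a)\mathbf 1(A'\ge a')\|\le\|A-A'\|/(a'-a)$ (Davis and Kahan, 1970).

## Appendix A. The Spectrum Near the Cut

**Lemma 6.** *Let $S$ be the sample covariance of $n'\ge n$ draws from $\mathcal N(0,\Sigma)$. There are $c,C$ such that, for every fixed $\epsilon\in(0,1)$, the following hold w.h.p.*

*(a) $\Sigma/16\preceq S\preceq4\Sigma$.*

*(b) Every interval in $[3/4,5/4]$ of length $\ell\ge\epsilon\gamma$ contains between $ck\ell$ and $Ck\ell$ eigenvalues of $S$.*

*(c) For $|x-1|\le1/20$ and $\gamma\le t\le1/20$,*
$$
\|\mathbf 1(S\ge x+t)\mathbf 1(\Sigma\le x)\|+\|\mathbf 1(S\le x-t)\mathbf 1(\Sigma\ge x)\|\le C(\gamma/t)^{1/4}.
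$$

*(d) $|l_j-1|\le C\gamma$ for $k-W\le j\le k$.*

It will matter that $c$ and $C$ do not depend on $\epsilon$.

**Proof.** Part (a) follows from (F1) and $d\le n'/2$.

*Step 1: the population spectrum.* Let $N_0(\omega)=\sum_as_a/(s_a-\omega)$. We claim that for $|\operatorname{Re}\omega-1|\le1/3$ and $1/k\le\operatorname{Im}\omega\le2$,
$$
|N_0(\omega)|\le C_1k,\qquad\operatorname{Im}N_0(\omega)\ge c_1k.\tag{2}
$$
We have $N_0=\sum_af(a/k)$ with $f(t)=(1-\omega t^\alpha)^{-1}$. The total variation of $f$ is at most $\pi|\omega|/\operatorname{Im}\omega\le Ck$, so
$$
N_0(\omega)=\frac k\alpha\int_0^{(d/k)^\alpha}\frac{u^{1/\alpha-1}}{1-\omega u}\,du+O(k).
$$
The integrand is integrable at $0$ and, since $\alpha>1$, at infinity. Its pole has modulus in $[0.4,1.5]$, while the upper limit exceeds $2$. The numerator is smooth near the pole, so subtracting the pole shows that the integral is bounded. The second bound in (2) holds because the $s_a$ cover $[1/2,2]$ with gaps $O(1/k)$. We also have $\sum_as_a/(1+s_a)\le Ck$.

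*Step 2: resolvent identities.* Write $S=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}/n'$ with $Z$ standard Gaussian, and put $K=Z\Sigma Z^\top/n'$. Consider $z$ with $|\operatorname{Re}z-1|\le1/4$ and $\eta=\operatorname{Im}z\in[\epsilon\gamma,1]$. Define
$$
m=\frac1{n'}\operatorname{tr}(K-z)^{-1},\qquad N(z)=\sum_j\frac{l_j}{l_j-z}=n'(1+zm).
$$
For an interval $J$ of indices, let $K^{(J)}$ be $K$ with the columns $Z_J$ omitted. Put $R=(K^{(J)}-z)^{-1}$ and $Q_J=Z_J^\top RZ_J/n'$. The Schur complement formula gives
$$
[(S-z)^{-1}]_{JJ}=\big(-z-z\Sigma_J^{1/2}Q_J\Sigma_J^{1/2}\big)^{-1}.\tag{3}
$$
The matrix $R$ is independent of $Z_J$. It satisfies $\|R\|\le1/\eta$ and $\|R\|_F^2=\operatorname{Im}\operatorname{tr}R/\eta$, and interlacing gives $|\operatorname{tr}R-n'm|\le\pi|J|/\eta$. Apply (F2) to its real and imaginary parts, with $t=C(|J|+\log n)$, over a $1/4$-net of the unit sphere of $\mathbb R^J$. This yields
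$$
\|Q_J-mI\|\le C\big(\sqrt{\beta\operatorname{Im}m}+\beta\big),\qquad\beta=\frac{|J|+\log n}{n\eta}.\tag{4}
$$
Both $Q_J$ and $m$ are $O(n^2)$-Lipschitz in $z$ on the event in (a). A union bound over $J$ and an $n^{-10}$-net of values of $z$ shows that w.h.p. (4) holds for all $J$ and $z$.

*Step 3: proof of (b).* Suppose that $|N(z)|\le4C_1k$. Then $\omega:=-1/m=z/(1-N/n')$ satisfies $|\omega-z|\le C\gamma$, and $\operatorname{Im}m\le C(\eta+\gamma)$. Also $\operatorname{Im}\omega\ge\eta$, because $|m|^2\le\operatorname{Im}m/\eta$.

For $J=\{a\}$ we have $\beta/\eta\le2\log n/(\epsilon^2W)\to0$. So (4) shows that $\omega_a:=-1/Q_{\{a\}}$ equals $\omega+o(\eta)$, uniformly in $a$ and $z$. By (3), $N=\sum_as_a/(s_a-\omega_a)$. Therefore
$$
|N(z)-N_0(\omega)|\le o(\eta)\sum_a\frac{s_a}{|s_a-\omega|^2}\le o(1)\operatorname{Im}N_0(\omega).
$$
With (2), this gives
$$
|N(z)|\le2C_1k,\qquad\operatorname{Im}N(z)\ge c_1k/2.\tag{5}
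$$
At $z=1+i$, part (a) gives $|N|\le C\sum_as_a/(1+s_a)\le C_1k$, after enlarging $C_1$. By continuity, (5) holds throughout the domain.

Now $\operatorname{Im}N(x+i\eta)=\sum_jl_j\eta/((l_j-x)^2+\eta^2)$. Taking $\eta=\ell$ bounds the number of eigenvalues in $[x-\ell,x+\ell]$ by $Ck\ell$. For the lower bound take $\eta=\ell/L$. The eigenvalues with $|l_j-x|\ge\ell$ contribute at most $(2/L)\operatorname{Im}N(x+i\ell)$, which is below $c_1k/4$ for a large constant $L$. Each remaining eigenvalue contributes at most $2/\eta$, so there are at least $ck\ell$ of them. Since $\epsilon$ was arbitrary, this proves (b).

*Step 4: proof of (c).* We bound the first norm; the second follows by reversing all inequalities between eigenvalues. We may assume that $t/\gamma$ exceeds a large constant. Put $x_0=x+t$. For $u=t,2t,4t,\dots$ with $u\le1/10$, let
$$
J_u=\{a:x_0-2u<s_a\le x_0-u\},\qquad\eta=\sqrt{\gamma u}.
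$$
Since $|J_u|+\log n\le Cku$, we have $\beta\le C\eta$. So (4) and (5) give $\|zQ_{J_u}+I\|\le C\eta$ for $z=x'+i\eta$ and $x'\in[x_0,5/4]$. By (3), the $J_u$ block of the resolvent is $(\Sigma_{J_u}-x'+O(\eta))^{-1}$. The matrix $\Sigma_{J_u}-x'$ is real and $\eta/u$ is small, so
$$
\|\operatorname{Im}[(S-z)^{-1}]_{J_uJ_u}\|\le\frac{C\eta}{(x'-x_0+u)^2}.
$$
Moreover $\int_{x_0}^{5/4}\operatorname{Im}(S-x'-i\eta)^{-1}dx'\succeq\frac\pi4\mathbf 1(x_0\le S\le5/4)$. Writing $P_{J_u}$ for the coordinate projection, we obtain
$$
\|\mathbf 1(x_0\le S\le5/4)P_{J_u}\|^2\le C\eta/u=C\sqrt{\gamma/u}.
$$
The sum over $u$ is at most $C\sqrt{\gamma/t}$.

It remains to bound $\mathbf 1(S\ge x_0)\mathbf 1(\Sigma\le x_0-1/10)$ and $\mathbf 1(S>5/4)\mathbf 1(\Sigma\le x)$. By (F3) with $\Gamma=\Sigma(\Sigma+I)^{-1}$,
$$
\|(\Sigma+I)^{-1/2}(S-\Sigma)(\Sigma+I)^{-1/2}\|\le C\sqrt\gamma .
$$
Hence $\|(S+I)^{-1}-(\Sigma+I)^{-1}\|\le C\sqrt\gamma$. Applying (F4) to these inverses bounds both products by $C\sqrt\gamma$.

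*Step 5: proof of (d).* Apply (c) with $x=s_j=1+O(\gamma)$ and with $t=C\gamma$ large enough that both norms are below one. Comparing ranks, $S$ has at most $j-1$ eigenvalues in $[x+t,\infty)$ and at least $j$ in $(x-t,\infty)$. ∎

## Appendix B. The Window

From now on $S$ is the source sample covariance. Let $E$ be the column span of $\tilde V_{\tilde k}$. It is independent of $S$, so we may treat it as fixed.

For a large constant $\Lambda$, split
$$
\mathbb R^d=F_{\rm top}\oplus F\oplus F_{\rm bot}
$$
according to whether $l_i$ lies above, inside or below the *window* $[1-\Lambda\gamma,1+\Lambda\gamma]$. Split $F=F_+\oplus F_-$ according to whether $i\le k$ or $i>k$, and put $r_\pm=\dim F_\pm$. By Lemma 6(b,d), w.h.p. the window contains $[l_k-\gamma,l_k+\gamma]$ and $2W\le r_\pm\le CW$.

Under no shift and for $p\le W$, we also have w.h.p.
$$
\|P_{E^\perp}P_{F_{\rm top}}\|\le\tfrac12,\qquad\|P_{F_{\rm bot}}P_E\|\le\tfrac12.\tag{6}
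$$
Indeed, Lemma 6(d) for the target gives $|\tilde l_{\tilde k}-1|\le C\gamma$. With $x=1+\Lambda\gamma/2$, Lemma 6(c) for both samples gives
$$
\|P_{E^\perp}P_{F_{\rm top}}\|\le\|P_{E^\perp}\mathbf 1(\Sigma>x)\|+\|\mathbf 1(\Sigma\le x)P_{F_{\rm top}}\|\le C\Lambda^{-1/4}.
$$
The second bound uses $x=1-\Lambda\gamma/2$. If $\tilde S=\Sigma$, the target estimates are immediate. We now fix $\Lambda$.

Let $B_F$ be the compression of $\Sigma^{-1}$ to $F$. Write $\operatorname{osc}B_F$ for the difference between its largest and smallest eigenvalues.

**Lemma 7.** *There is a constant $\Lambda'$ such that $\operatorname{osc}B_F\le\Lambda'\gamma$ w.h.p.*

**Proof.** We show that a large oscillation would let us raise the density of $S$ by more than a counting argument allows.

The density of $S$ is $f(S)\propto\det(S)^{(n-d-1)/2}\exp(-\frac n2\operatorname{tr}\Sigma^{-1}S)$. Consider triples $(F,A,A')$, where $F$ is any subspace and $A,A'$ are symmetric operators on $F,F^\perp$. For a set $\mathcal A$ of triples, let $\mu(\mathcal A)$ be the expected number of invariant subspaces $F$ of $S$ with $(F,S|_F,S|_{F^\perp})\in\mathcal A$.

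By Weyl's integration formula, Lebesgue measure on symmetric matrices is proportional to $\prod_{i<j}|l_i-l_j|\,dl$ times Haar measure. Apply this to $S$, $A$ and $A'$. It follows that $\mu$ has density
$$
\varphi(F,A,A')=c_{\dim F}\,f(A\oplus A')\prod_j|\det(A-a_j')|,
$$
where $a'_j$ are the eigenvalues of $A'$ and $c_{\dim F}$ is a normalizing factor. The reference measure is the invariant measure in $F$ times Lebesgue measure in $A,A'$.

Let $\mathcal A$ consist of the triples for which:

- $A\oplus A'$ satisfies the upper bound of Lemma 6(b) for lengths at least $\gamma$;
- $F$ is its window subspace;
- $\operatorname{osc}B_F>\Lambda'\gamma$.

It suffices to prove $\mu(\mathcal A)\to0$.

Choose, measurably in $F$, unit eigenvectors $e,e'$ for the smallest and largest eigenvalues of $B_F$. For $0\le t\le2\gamma$ put
$$
A_t=A+t(ee^\top-e'e'^\top),\qquad\tau_t(F,A,A')=(F,A_t,A').
$$
The map $\tau_t$ preserves the reference measure. For triples in $\mathcal A$, the spectrum of $A_t$ lies in $\mathcal I=[1-(\Lambda+2)\gamma,1+(\Lambda+2)\gamma]$, and $A_t\oplus A'$ has at most $CW$ eigenvalues in $\mathcal I$. A matrix with simple spectrum therefore gives at most $2^{CW}$ triples in $\tau_t\mathcal A$. Hence
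$$
\int_{\mathcal A}\varphi\circ\tau_t=\mu(\tau_t\mathcal A)\le2^{CW}.
$$

Call $a_j'$ *far* if $|a_j'-1|>2(\Lambda+2)\gamma$, and *near* otherwise. Then
$$
\log\frac{\varphi\circ\tau_t}{\varphi}=\frac{nt}2\operatorname{osc}B_F+\operatorname{tr}\psi(A_t)-\operatorname{tr}\psi(A)+\log|\chi(t)|,
$$
where
$$
\psi(x)=\frac{n-d-1}2\log x+\sum_{\rm far}\log|x-a_j'|,\qquad
\chi(t)=\prod_{\rm near}\frac{\det(A_t-a_j')}{\det(A-a_j')}.
$$
Summing the eigenvalue counts over dyadic distances gives $|\psi''|\le C(n+k/\gamma+d)\le Cn$ on $\mathcal I$. Thus
$$
\Big|\frac d{dt}\operatorname{tr}\psi(A_t)\Big|=|e^\top\psi'(A_t)e-e'^\top\psi'(A_t)e'|\le Cn\gamma,
$$
and $\operatorname{tr}\psi(A_t)-\operatorname{tr}\psi(A)\ge-CW$.

Since $A_t-A$ has rank at most two, $\chi$ is a polynomial of degree at most $CW$, and $\chi(0)=1$. The function $\zeta\mapsto\int_1^2\log|1-\zeta u|\,du$ is continuous on $\mathbb C$ and tends to $+\infty$ at infinity, so it is bounded below. Factoring $\chi$ gives $\gamma^{-1}\int_\gamma^{2\gamma}\log|\chi(t)|\,dt\ge-CW$.

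By Jensen's inequality, on $\mathcal A$,
$$
\frac1\gamma\int_\gamma^{2\gamma}\varphi\circ\tau_t\,dt\ge\varphi\,e^{\Lambda'W/2-CW}.
$$
Integrating over $\mathcal A$ gives $\mu(\mathcal A)\le e^{CW-\Lambda'W/2}$, which tends to zero for large $\Lambda'$. ∎

## Appendix C. Angles Inside the Window

Give the eigenvectors independent random signs, and let $I$ be an index set determined by the eigenvalues. Condition on all eigenvalues and on the eigenvectors outside $I$. By Weyl's formula, the frame $(v_i)_{i\in I}$ then has density proportional to
$$
\exp\Big(-\frac n2\sum_{i\in I}l_i\,v_i^\top\Sigma^{-1}v_i\Big)\tag{7}
$$
with respect to Haar measure on the orthonormal frames of its span.

Let $\mathcal F$ be generated by the eigenvalues and the eigenvectors outside the window. It determines $F$ and $F_{\rm top}$. In this appendix we condition on $\mathcal F$ and work on the $\mathcal F$-measurable event given by Lemmas 6(b,d) and 7.

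Let the columns of $U$ be the eigenvectors spanning $F_-$. Let $D\subset F$ be an $\mathcal F$-measurable subspace of dimension $r_-+p$, where $0\le p\le r_+$. Define
$$
H=(U^\top P_DU)^{-1},
$$
which exists almost surely. For a unit vector $a\in\mathbb R^{r_-}$, let $D_a$ be the part of $D$ orthogonal to $U(a^\perp)$. It has dimension $p+1$. The Schur complement formula for a Gram matrix gives
$$
a^\top Ha=\|P_{D_a}Ua\|^{-2}.\tag{8}
$$

**Lemma 8.** $\operatorname{tr}H+(p+1)\|H\|\lesssim_PW^2/(p+1)$.

**Proof.** View the window frame as an isometry $O$ onto $F$. Subtracting scalars in (7), its density is
$$
f(O)\propto\exp\big(-\tfrac n2\operatorname{tr}(B_0OL_0O^\top)\big),\qquad\|B_0\|,\|L_0\|\le C\gamma .
$$
If $R_\phi$ rotates a plane in $F$ by the angle $\phi$, differentiating twice gives
$$
\Big|\frac{d^2}{d\phi^2}\log f(R_\phi O)\Big|\le Cn\|B_0\|\|L_0\|\le CW .
$$
So $\phi\mapsto e^{CW\phi^2}f(R_\phi O)$ is log-convex, and hence convex.

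Fix $a$ and condition also on the restriction of $U$ to $a^\perp$. This determines $D_a$. The vector $Ua$ lies on the unit sphere of $F_a=F\ominus U(a^\perp)$, which has dimension $r_++1$. Suppose first that $p<r_+$. Write
$$
Ua=\sin\phi\,\zeta+\cos\phi\,\zeta',\qquad 0\le\phi\le\pi/2,
$$
with unit vectors $\zeta\in D_a$ and $\zeta'\in F_a\ominus D_a$. The density of $\phi$ is
$$
\varpi(\phi)\propto\sin^p\phi\,\cos^{r_+-p-1}\phi\;\bar f(\phi).
$$
Here $\bar f(\phi)$ is the average of $f(R_\phi O)$ over uniform $\zeta,\zeta'$ and over the frames $O$ that obey the conditioning and have $Ua=\zeta'$. The rotation turns $\zeta'$ towards $\zeta$.

The symmetry $\zeta\mapsto-\zeta$ makes $\bar f$ even. Thus $e^{CW\phi^2}\bar f(\phi)$ is even and convex, so it is nondecreasing for $\phi\ge0$. Let $\phi_0=c\sqrt{(p+1)/W}\le1$. For $\phi\le\phi_0$ and $0<s<1$,
$$
\frac{\varpi(s\phi)}{\varpi(\phi)}\le(2s)^pe^{CW\phi^2}\le(2s)^pe^{C(p+1)}.
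$$
Integrating gives $\mathbb P(\phi\le s\phi_0)\le(Cs)^{p+1}$. By (8), $a^\top Ha=\sin^{-2}\phi$. With $q=(p+1)/4$, integration of the tail bound yields
$$
\mathbb E(a^\top Ha)^q\le\big(CW/(p+1)\big)^q .
$$
If $p=r_+$, then $a^\top Ha=1$ and the same bound holds.

Let $g\in\mathbb R^{r_-}$ be an independent standard Gaussian vector. Since $q,r_-\le CW$, we have $\mathbb E\|g\|^{2q}\le(CW)^q$. Therefore
$$
\mathbb E(g^\top Hg)^q\le\big(CW^2/(p+1)\big)^q .
$$
For fixed $H$ there are two lower bounds. First, $\mathbb E_g(g^\top Hg)^q\ge\|H\|^q\,\mathbb E|g_1|^{2q}\ge(cq\|H\|)^q$. Second, the Paley–Zygmund inequality gives $g^\top Hg\ge\frac12\operatorname{tr}H$ with probability at least $1/12$. As $q\ge1/4$, this implies $\mathbb E_g(g^\top Hg)^q\ge(c\operatorname{tr}H)^q$. Markov's inequality now gives, for $t\ge1$,
$$
\mathbb P\Big(\operatorname{tr}H+(p+1)\|H\|>\frac{CtW^2}{p+1}\Big)\le t^{-q}\le t^{-1/4}.\qquad∎
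$$

**Lemma 9.** $\operatorname{tr}H\gtrsim_PW^2/(p+1)$.

**Proof.** For a small constant $\epsilon$, define
$$
I=\{i:l_k+\epsilon\gamma\le l_i\le l_k+\gamma\},\qquad\mathcal J=\{j>k:l_j\ge l_k-\epsilon\gamma\}.
$$
Both sets lie in the window. Lemma 6(b) gives $|\mathcal J|\ge c\epsilon W$. Applied to dyadic intervals, it also gives
$$
\sum_{i\in I}\frac1{l_i-l_j}\ge ck\lfloor\log_2(1/\epsilon)\rfloor\qquad(j\in\mathcal J).
$$
Neither $c$ nor $\Lambda'$ depends on $\epsilon$. Fix $\epsilon$ so that the right side is at least $(\Lambda'+1)k$.

Fix $j\in\mathcal J$, and condition further on all eigenvectors outside $I\cup\{j\}$. Let $B$ be the compression of $\Sigma^{-1}$ to the span of the remaining ones. Then $\operatorname{osc}B\le\Lambda'\gamma$. We claim that, conditionally,
$$
\|\mathbb E\,v_jv_j^\top\|\le1/(\epsilon W).
$$
Reflection in any eigenvector of $B$ preserves (7), so $\mathbb E\,v_jv_j^\top$ is diagonal in an eigenbasis of $B$. It therefore suffices to consider a unit vector $e$ with $Be=be$. Put $x_i=e^\top v_i$, $t_i=\mathbb Ex_i^2$ and $B_{ij}=v_i^\top Bv_j$.

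The rotation $\dot v_j=v_i$, $\dot v_i=-v_j$ preserves Haar measure. Along it, $x_ix_j$ has derivative $x_i^2-x_j^2$, and the logarithm of (7) has derivative $n(l_i-l_j)B_{ij}$. Integration by parts gives
$$
\frac{t_j-t_i}{l_i-l_j}=n\,\mathbb E[x_ix_jB_{ij}].
$$
Since $Be=be$, we have $\sum_{i\in I}B_{ij}x_i=(b-B_{jj})x_j$. Summing over $i\in I$,
$$
\sum_{i\in I}\frac{t_j-t_i}{l_i-l_j}=n\,\mathbb E[x_j^2(b-B_{jj})]\le\Lambda'k\,t_j.\tag{9}
$$
By the choice of $\epsilon$, and because $\sum_it_i\le1$,
$$
k\,t_j\le\sum_{i\in I}\frac{t_i}{l_i-l_j}\le\frac1{\epsilon\gamma}.
$$
This proves the claim.

Let $D_j$ be the space $D_a$ for the coordinate vector $a$ with $Ua=v_j$. It depends only on $D$ and the other columns of $U$, so the conditioning determines it. The claim gives $\mathbb E\|P_{D_j}v_j\|^2\le(p+1)/(\epsilon W)$. By (8) and Cauchy–Schwarz,
$$
\operatorname{tr}H\ge\frac{|\mathcal J|^2}{\sum_{j\in\mathcal J}\|P_{D_j}v_j\|^2}.
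$$
By Markov's inequality, this is at least $\delta\epsilon W|\mathcal J|/(p+1)$ with probability at least $1-\delta$. ∎

Let $h_1\ge h_2\ge\dots\ge1$ be the eigenvalues of $H$, continued by ones. Note that $r_-\le CW\le\tilde k$ for large $n$.

**Lemma 10.** *For $p\le W$,*
$$
h_1\asymp_P\Big(1+\frac W{p+1}\Big)^2,\qquad
\sum_{i\le\tilde k}h_i\asymp_Pk+\frac{W^2}{p+1},\qquad
\sum_{i\le\tilde k}h_i^2\asymp_Pk+\frac{W^4}{(p+1)^3}.
$$

**Proof.** The upper bounds follow from Lemma 8 and $\operatorname{tr}H^2\le\|H\|\operatorname{tr}H$. The middle lower bound follows from Lemma 9 and $h_i\ge1$.

For the other two, fix $\delta$ and put $r=L(p+1)$, where the integer $L$ will depend only on $\alpha$ and $\delta$. If $p+r>r_+$, then $W\le(L+1)(p+1)$ and both bounds follow from $h_i\ge1$.

Otherwise, enlarge $D$ by $r$ dimensions in an $\mathcal F$-measurable way, and let $H'$ be the corresponding matrix. Then $H'^{-1}-H^{-1}$ is positive semidefinite of rank at most $r$, so $h_{i+r}\le h_i'$. By Lemmas 8 and 9, with probability at least $1-\delta$,
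$$
\sum_{i\le\min(r,r_-)}h_i\ge\operatorname{tr}H-\operatorname{tr}H'\ge\Big(c_\delta-\frac{C_\delta}L\Big)\frac{W^2}{p+1}.
$$
Take $L\ge2C_\delta/c_\delta$. The sum has at most $L(p+1)$ terms, which gives the bound on $h_1$. Cauchy–Schwarz gives the bound on $\sum h_i^2$. ∎

## Appendix D. Proofs in Section 4

The source frame has a density with respect to Haar measure, so it is almost surely in general position relative to $E$. In particular, $V_k^\top$ is injective on $E$ and $M$ is invertible. Let $P=V_kV_k^\top$. The eigenvalues of $\|w\|^2/\|Pw\|^2$ on $E$ are $\sec^2\theta_i$. Let $b_1\ge\dots\ge b_{\tilde k}\ge1$ be the eigenvalues of $w^\top Sw/w^\top S_kw$ on $E$. Since
$$
\frac{w^\top(S-S_k)w}{w^\top S_kw}\le\frac{\|(I-P)w\|^2}{\|Pw\|^2},
$$
we have
$$
b_i\le\sec^2\theta_i.\tag{10}
$$

For $p\le W$, define
$$
E'=E\cap F_{\rm top}^\perp,\qquad D=F\ominus P_FE'.
$$
By general position, $\dim E'=\dim P_FE'=r_+-p$. So $D$ is $\mathcal F$-measurable and has dimension $r_-+p$. Let $h_i$ be as in Appendix C for this $D$.

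**Lemma 11.** *Let $p\le W$. For an arbitrary target, w.h.p. $h_i\le2b_i$ for all $i\le\tilde k$. Under no shift, w.h.p. $\sec^2\theta_i\le18h_i$ for all $i\le\tilde k$.*

**Proof.** Put $E_F=P_FE'$. The operators $I-H^{-1}=U^\top P_{E_F}U$ and $P_{E_F}P_{F_-}P_{E_F}$ have the same nonzero eigenvalues. Hence the quotient $\|P_Fw\|^2/\|P_{F_+}w\|^2$ on $E'$ has eigenvalues $h_1,\dots,h_{\dim E'}$, and all later $h_i$ equal one.

For $w\in E'$,
$$
w^\top Sw\ge(1-\Lambda\gamma)\|P_Fw\|^2,\qquad w^\top S_kw\le(1+\Lambda\gamma)\|P_{F_+}w\|^2 .
$$
This proves the first claim.

For the second, write $w\in E$ as $u+w'$, with $w'\in E'$ and $u\in E\ominus E'=P_EF_{\rm top}$. By (6), the singular values of $P_E$ restricted to $F_{\rm top}$ are at least $1/2$. Therefore
$$
\|u\|\le2\|P_{F_{\rm top}}u\|=2\|P_{F_{\rm top}}w\|\le2\|Pw\|,\qquad\|P_{F_+}w'\|=\|Pw'\|\le3\|Pw\|.
$$
Also by (6), $\|w'\|^2\le\frac43\|P_Fw'\|^2$. Combining these bounds,
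$$
\frac{\|w\|^2}{\|Pw\|^2}\le\frac{52}3\cdot\frac{\|u\|^2+\|P_Fw'\|^2}{\|u\|^2+\|P_{F_+}w'\|^2}.
$$
The last quotient has eigenvalues $h_1,\dots,h_{\tilde k}$. ∎

**Proof of Theorem 1.** For $p\le W$, combine (10) with Lemmas 10 and 11. For $p>W$, the three right sides have orders $1$, $k$ and $k$, so the lower bounds are trivial. In that case $E$ lies in the span of the top $k-\lfloor W\rfloor$ target eigenvectors. Under no shift, the case $p=\lfloor W\rfloor$ gives $\sec\theta_1\lesssim_P1$, and the upper bounds follow. ∎

The same lemmas, together with $b_i\ge1$ when $p>W$, show that Theorem 1 also holds with $b_i$ in place of $\sec^2\theta_i$.

**Proof of Theorem 2.** Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $w^\top Sw/w^\top Mw$. Then $\operatorname{tr}(SM^{-1}SM^{-1})=\sum_i\nu_i^2$.

(a) By Lemma 6(a), $\tilde\Sigma\succeq\rho S/4$. So (1) gives $\operatorname{Var}(\hat w)\ge\frac{\rho\sigma^2}{4n}\sum_i\nu_i^2$. On $E$ we have $w^\top Mw=w^\top S_kw$ for every $\lambda$. Hence $\nu_i\ge b_i$ for $i\le\tilde k$, and the lower bound on $\sum b_i^2$ proves (a).

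(b) Lemma 6(a) gives $S/64\preceq\tilde S\preceq64S$, and shows that $\operatorname{Var}(\hat w)$ is within constant factors of $\frac{\sigma^2}n\sum_i\nu_i^2$. Since $M\preceq65\lambda S$, every $\nu_i$ is at least $1/(65\lambda)$. With (a), this proves the lower bound.

For the upper bound, write $w=w_1+w_2$ with $w_1\in E$ and $w_2\in E^\perp$. Then
$$
w^\top Mw\ge w^\top S_kw+\tfrac\lambda{64}w_2^\top Sw_2,\qquad w_1^\top S_kw_1\le2w^\top S_kw+2w_2^\top Sw_2 .
$$
For $\lambda\ge1$ it follows that
$$
\frac{w^\top Sw}{w^\top Mw}\le C\,\frac{w_1^\top Sw_1+w_2^\top Sw_2}{w_1^\top S_kw_1+\lambda w_2^\top Sw_2}.
$$
The last quotient has eigenvalues $b_1,\dots,b_{\tilde k}$, together with $1/\lambda$ repeated $d-\tilde k$ times. Thus
$$
\nu_1\le Cb_1,\qquad\sum_i\nu_i^2\le C\Big(\sum_ib_i^2+\frac d{\lambda^2}\Big),\tag{11}
$$
and the upper bound on $\sum b_i^2$ completes the proof. Corollary 3 follows by substitution. ∎

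**Proof of Proposition 4.** The conditional covariance of $\hat w_0$ is
$$
\frac{\sigma^2}n\tilde V_k(\tilde V_k^\top S_k\tilde V_k)^{-1}\tilde V_k^\top .
$$
Its trace against $S$ equals $\frac{\sigma^2}n\sum_ib_i\asymp_P\frac{\sigma^2}n(k+W^2)$. By Lemma 6(a), replacing $S$ with $\Sigma$ changes this by at most a constant factor. ∎

**Proof of Proposition 5.** Since $p\ge W$ and $\lambda^2\ge d/k$, Theorem 2 bounds the variance by a multiple of $\sigma^2k/n$. Also, (11) gives $\|S^{1/2}M^{-1}S^{1/2}\|=\nu_1\lesssim_P1$.

Let $w_2=P_{E^\perp}w^*$. Then $\lambda(\tilde S-\tilde S_{\tilde k})w^*=(M-S_k)w_2$, so
$$
\mathbb E_\xi\hat w-w^*=M^{-1}(S-M)w^*=M^{-1}\big[(S-S_k)w^*+S_kw_2\big]-w_2 .
$$
We have $\|S^{-1/2}(S-S_k)w^*\|^2\le\Delta$ and
$$
\|S^{-1/2}S_kw_2\|^2\le w_2^\top Sw_2\le64\,w_2^\top\tilde Sw_2\le64\Delta .
$$
Hence $\|S^{1/2}(\mathbb E_\xi\hat w-w^*)\|\le(9\nu_1+8)\sqrt\Delta$. Lemma 6(a) converts this to the $\Sigma$-norm. It also gives
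$$
\Delta\le4(s_{k+1}+s_{\tilde k+1})\|w^*\|^2\le Cs_k\|w^*\|^2.\qquad∎
$$
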